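\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[text={7.0in,9.5in},centering]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{de}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Recurrence and Transience of the Stochastic Replicator Dynamics\\ with Random Jumps in Conditionally Negative Definite Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replicator dynamic with Brownian and Poissonian shocks of Vlasic \cite{V12} is studied for noise of any size with a nondegenerate Brownian part. For a conditionally negative definite game, an interior invariant distribution exists if and only if the logarithmic jumps have a first moment and the equilibrium of a modified game is interior. When these jumps have a moment of order greater than two, every such game is classified as positive recurrent, null recurrent or transient. In the critical case the dynamic is recurrent exactly when an associated driftless reflecting Brownian motion is, and this criterion is explicit if the equilibrium omits at most two strategies. The classification fails under moments of order less than two. For two strategies, the limiting behavior is determined for every payoff matrix, with no moment condition on the logarithmic jumps.
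\end{abstract}

\smallskip
Evolutionarily stable strategy; invariant measure; jump stochastic differential equation; null recurrence; reflecting Brownian motion; transience

\smallskip
92D15; 60H10; 60G51; 91A22

\section{Introduction}
Let $A=(a_{ij})$ be the payoff matrix of a symmetric two-player game with $n\ge2$ pure strategies, and let $\Delta_n$ be the open simplex, with closure $\overline\Delta_n$. A population is divided into subpopulations of sizes $r_i(t)$, one for each pure strategy, with frequencies $s_i=r_i/\sum_jr_j$. If each subpopulation grows at the rate of its mean payoff, the frequencies follow the replicator dynamic
\[
\dot s_i=s_i\big((As)_i-s^TAs\big).
\]
Fudenberg and Harris \cite{FH92} perturbed the growth rates by white noise and analyzed the two strategy case. Imhof \cite{I05} treated many strategies, and proved recurrence near an interior evolutionarily stable strategy (ESS) for small noise.

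To model sudden events, Vlasic \cite{V12} added a compensated Poisson integral:
\begin{equation}\label{model}
dr_i(t)=r_i(t-)\Big((As(t-))_i\,dt+\sigma_i\,dW_i(t)+\int_\R h_i(x)\tilde N(dt,dx)\Big).
\end{equation}
His jumps have finite intensity, and each $h_i$ is bounded and stays away from $-1$. Theorem 6.1 of \cite{V12} gives positive recurrence when $A$ is conditionally negative definite, has an interior ESS, and the noise is small enough. Theorem 3.1 of \cite{V12} treats two strategies when $h_1-h_2$ is a small constant, and classifies a diffusion that approximates the dynamic.

Without jumps, more is known. Hofbauer and Imhof \cite{HI09} introduced the modified payoffs $a_{ij}-\sigma_i^2/2$. They showed that positive recurrence requires an interior equilibrium of the modified game, and that the process is transient if no mixed strategy equalizes the modified payoffs. Sufficient conditions for positive recurrence were given by Bena\"im, Hofbauer and Sandholm \cite{BHS08}, Schreiber, Bena\"im and Atchad\'e \cite{SBA11}, and Hening and Nguyen \cite{HN18}. Videla \cite{Vi22} extended the last of these to certain L\'evy-driven Lotka--Volterra systems.

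The closest recent work is that of Ramirez Osorio \cite{R26} on Lotka--Volterra diffusions with Volterra--Lyapunov stable interactions. He proves that an interior invariant distribution exists exactly when the noise-corrected equilibrium is positive, and otherwise finds the time averages and growth rates. When the absent types have growth rate zero, such results (see also \cite{NS20}) show that they vanish in time average, but do not decide whether they keep coming back. For two strategies and no jumps they do \cite[Example 4.3]{HI09}.

In this paper we replace the sufficient condition of \cite[Theorem 6.1]{V12} by a classification. Suppose that at most one $\sigma_i$ is zero and that $A$ is conditionally negative definite, as is every game with an interior ESS. Call $\log\frac{1+h_i}{1+h_n}$ the logarithmic jumps. We show that an interior invariant distribution can exist only if they have a first moment. In that case there is a modified game with a unique Nash equilibrium $p$, and the following holds.
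\begin{enumerate}[(i)]
\item The dynamic is positive recurrent if and only if $p$ is interior (Theorem \ref{pos}).
\item If some pure strategy is not a best reply to $p$, the dynamic is transient (Theorem \ref{avg}).
\item In the remaining, critical, case $p$ omits $k\ge1$ strategies, all of them best replies. If the logarithmic jumps have a moment of order greater than two, the dynamic is null recurrent or transient according as a driftless reflecting Brownian motion in $\R^k_+$, with explicit coefficients, is recurrent or transient (Theorem \ref{main}).
\end{enumerate}
Without jumps, (i) and (ii) are within reach of the papers above; what is added is the exact condition on the jumps. Part (iii) is the main result, and for $n\ge3$ we know of no earlier version even without jumps. It gives null recurrence for $k=1$ and an explicit inequality for $k=2$. For each $k\ge3$ both behaviors occur, and we have no closed formula separating them. Heavier jumps can cause transience by a different mechanism, so that (iii) is false under moments of order less than two (Proposition \ref{sharp}). The case of exactly two moments is left open. Before turning to many strategies, we replace the approximation in \cite[Theorem 3.1]{V12} by an exact result.

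\section{Deriving the Dynamic in Logarithmic Coordinates}
In \eqref{model} the $W_i$ are independent standard Wiener processes, and $\tilde N$ is an independent compensated Poisson measure with intensity $dt\,\nu(dx)$. We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm and $e_i$ for the unit vectors. The positive constants $C,c,\delta$ may change from line to line. The following is assumed throughout.

\begin{ass}
The measure $\nu$ is $\sigma$-finite, each $h_i>-1$ is Borel with $\int(h_i^2\wedge|h_i|)\,d\nu<\infty$, and at most one $\sigma_i$ is zero.
\end{ass}

Adding constants to the columns of $A$ does not affect $s(t)$, so we take the last row of $A$ to be zero. Put $Y_i=\log(s_i/s_n)$ and $z_i=\log\frac{1+h_i}{1+h_n}$. Since $Y_n=0$, we identify the state space of $Y$ with $\R^{n-1}$. By It\^o's lemma,
\begin{equation}\label{logL}
Y(t)=Y(0)+\int_0^tAs(u)\,du+L(t),\qquad s_i=e^{Y_i}\Big/\sum_je^{Y_j},
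\end{equation}
where $L$ is a L\'evy process with Brownian part $(\sigma_iW_i-\sigma_nW_n)_i$ and jumps $z(x)$. The drift is bounded and Lipschitz, so \eqref{logL} has a unique solution, which is a Feller process. For $q\ge1$ consider the condition
\[
(M_q)\qquad\int_{\{|z|>1\}}|z|^q\,d\nu<\infty .
\]
It is equivalent to $\E|L(1)|^q<\infty$, and to $\E\sup_{t\le1}|L(t)|^q<\infty$ \cite[\S25]{S99}. The jumps of \cite{V12} satisfy it for every $q$. Under $(M_1)$ define the mean $\bar L$ and the \textbf{modified game} $B$ by
\[
\bar L_i=\E L_i(1)=\frac{\sigma_n^2-\sigma_i^2}2+\int(z_i-h_i+h_n)\,d\nu,\qquad B=A+\bar L\one^T .
\]
With the centered process $M(t)=L(t)-t\bar L$, Equation \eqref{logL} becomes
\begin{equation}\label{logM}
Y(t)=Y(0)+\int_0^tBs(u)\,du+M(t).
\end{equation}

The dynamic is \textbf{recurrent} if, from each initial state in $\Delta_n$, it almost surely visits any given set of positive Lebesgue measure at arbitrarily large times. It is then \textbf{positive} or \textbf{null} recurrent according as it has an invariant probability on $\Delta_n$ or not. It is \textbf{transient} if from each initial state $|Y(t)|\to\infty$, that is $\min_is_i(t)\to0$, almost surely.

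\begin{lem}\label{irr}
Let $E$ be a Borel set of positive Lebesgue measure.
\begin{enumerate}[(i)]
\item For $t>0$, the function $y\mapsto P_y(Y(t)\in E)$ is bounded away from zero on compact sets.
\item Almost surely, either $|Y(t)|\to\infty$ or $Y$ visits $E$ at arbitrarily large times.
\item If some compact set is hit with probability at least $c>0$ from every state, the dynamic is recurrent.
\item If $P_y(|Y(t)|\to\infty)\ge c>0$ on a nonempty open set, the dynamic is transient.
\end{enumerate}
\end{lem}
\begin{proof}
The drift is bounded and the Brownian part is nondegenerate. By Girsanov's theorem, $Y$ has the law of $y+L$ on $[0,t]$ under a measure whose density has second moment bounded in $y$. Thus $P(y+L(t)\in E)^2\le C_tP_y(Y(t)\in E)$. The left side is positive and continuous in $y$, which proves (i).

By L\'evy's zero--one law, an event occurs almost surely on the set where its conditional probability stays bounded away from zero along stopping times tending to infinity. With (i), apply this along returns to a compact set. The event ``$E$ is visited after time $t$'' gives (ii), and the event $\{|Y|\to\infty\}$ gives (iv). In (iii) the same principle shows that the compact set is visited after every $t$, and then (ii) applies.
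\end{proof}

\section{The Exact Long Run Behavior for the $2\times2$ Case}
Let $n=2$, let $A$ be arbitrary, and write $Y,L,M$ for their first coordinates. Under $(M_1)$ the growth rates of the two strategies when rare are
\[
\gamma_1=a_{12}-a_{22}+\bar L_1,\qquad\gamma_2=a_{21}-a_{11}-\bar L_1 .
\]

\begin{thm}\label{two}
If $(M_1)$ holds, then from every initial state in $\Delta_2$, almost surely:
\begin{enumerate}[(i)]
\item if $\gamma_1<0\le\gamma_2$, then $s_1(t)\to0$;
\item if $\gamma_2<0\le\gamma_1$, then $s_1(t)\to1$;
\item if $\gamma_1,\gamma_2<0$, then $s_1(t)$ tends to $0$ or $1$, and both limits have positive probability;
\item if $\gamma_1,\gamma_2\ge0$, then $\liminf s_1(t)=0$ and $\limsup s_1(t)=1$.
\end{enumerate}
If $(M_1)$ fails, then whatever the payoffs, the conclusion of (i), (ii) or (iv) holds according as $L$ drifts to $-\infty$, drifts to $+\infty$, or oscillates.
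\end{thm}
\begin{proof}
If $(M_1)$ fails, the Kesten--Erickson theorem \cite[Theorem 7.2]{K14} says that $L(t)/t$ tends to $-\infty$, tends to $+\infty$, or has both as limit points. Since $Y(t)-L(t)=O(t)$, the claim follows.

Assume $(M_1)$, so that $dY=(\gamma_1s_2-\gamma_2s_1)dt+dM$. By Lemma \ref{irr}(ii), $Y$ tends to $-\infty$, tends to $+\infty$, or oscillates between the two. If $\gamma_1<0$, the drift is below $\gamma_1/2$ near $-\infty$, and the strong law gives $P_y(Y\to-\infty)\to1$ as $y\to-\infty$. Hence $Y\to-\infty$ has positive probability from every state, and oscillation has probability zero. By symmetry it remains to show that $P(Y\to-\infty)=0$ when $\gamma_1\ge0$. For $\gamma_1>0$ this is the strong law. For $\gamma_1=0\ge\gamma_2$ it holds because $Y\ge Y(0)+M$ and $M$ oscillates.

Let $\gamma_1=0<\gamma_2$ and $\ell(t)=\gamma_2\int_0^ts_1\,du$. From $s_1\le e^Y$ we get $(e^\ell)'\le\gamma_2e^{Y(0)+M}$. Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $M$ exceeds $M(\tau_j)+1$. Integrating gives
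\[
e^{-Y(\tau_{j+1})}\le e^{-1}e^{-Y(\tau_j)}+\gamma_2\int_{\tau_j}^{\tau_{j+1}}e^{M(u)-M(\tau_j)}du .
\]
By \cite[Theorem VI.20]{B96} the last integral has mean $c\int_{[0,1]}e^x\,\mathcal U(dx)\int_{[0,\infty)}e^{-y}\,\hat{\mathcal U}(dy)$, where $\mathcal U,\hat{\mathcal U}$ are the renewal measures of the ladder heights of $M$. This is finite, since renewal measures grow at most linearly. So $\sup_j\E e^{-Y(\tau_j)}<\infty$, and Fatou's lemma excludes $Y\to-\infty$.
\end{proof}

For the jumps of \cite{V12} with $h_1=h_2+\eps$, the integral in $\bar L_1$ is $\int[\log(1+\frac\eps{1+h_2})-\eps]\,d\nu$. Its expansion to second order in $\eps$ gives the thresholds of \cite[Theorem 3.1]{V12}.

\section{Necessary and Sufficient Conditions for an Invariant Distribution}
From now on $A$ is \textbf{conditionally negative definite}: for some $\lambda>0$ we have $u^TAu\le-\lambda|u|_2^2$ whenever $\one^Tu=0$. Under $(M_1)$, $B$ satisfies the same inequality. Two Nash equilibria $p,p'$ of $B$ satisfy $(p-p')^TB(p-p')\ge0$, so there is exactly one, which we call $p$. Let $S$ be its support, and put
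\[
V(y)=\max_jy_j-p^Ty=\sum_{i\in S}p_i\big(\max_jy_j-y_i\big),\qquad V_t=V(Y(t)).
\]
For large noise the drift of the usual entropy function can be positive near the boundary. We therefore look at long time intervals, as in the fluid limit method of Dai \cite{D95}. The limit is a form of the best response dynamic, whose link with the replicator dynamic is known from Hofbauer, Sorin and Viossat \cite{HSV09}.

\begin{lem}\label{fluid}
Let $T_l\to\infty$, and let $Y^l$ solve \eqref{logM}, from any initial values, for deterministic paths $M^l$ with $\sup_{t\le T_l}|M^l(t)|=o(T_l)$. Along a subsequence, $s^l(T_l\,\cdot)$ converges weakly in $L^2[0,1]$ to some $\bar s$, and
\[
\lim_l\frac{V(Y^l(T_l))-V(Y^l(0))}{T_l}\le-\lambda\int_0^1|\bar s(t)-p|_2^2\,dt .
\]
\end{lem}
\begin{proof}
Put $y^l(t)=T_l^{-1}\big(Y^l(T_lt)-\max_jY^l_j(0)\one\big)$. Along a subsequence the weak limit $\bar s$ exists and $y^l(0)\to y(0)\in[-\infty,0]^n$. Then $y^l(t)\to y(t)=y(0)+\int_0^tB\bar s\,du$, and $\phi=\max_jy_j$ is Lipschitz with $\phi(0)=0$. If $y_i(t)<\phi(t)$, then $s^l_i(T_lt)\to0$. So for almost every $t$, $\bar s(t)\in\overline\Delta_n$ is supported on the indices with $y_i(t)=\phi(t)$. For those indices $\phi-y_i$ has a minimum at $t$, so $\dot\phi=\dot y_i$ whenever the derivatives exist. Hence $\dot\phi=\bar s^TB\bar s$ almost everywhere, and the limit in the statement equals $\int_0^1(\bar s-p)^TB\bar s\,dt$. Since $(\bar s-p)^TBp\le0$, the integrand is at most $(\bar s-p)^TB(\bar s-p)$.
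\end{proof}

\begin{thm}\label{avg}
Under $(M_1)$, almost surely $t^{-1}\int_0^ts\,du\to p$ and $t^{-1}\log s_i(t)\to(Bp)_i-p^TBp$ for all $i$. In particular the dynamic is transient if some pure strategy is not a best reply to $p$ in $B$.
\end{thm}
\begin{proof}
Fix a path with $M(t)=o(t)$ and apply Lemma \ref{fluid} along any $T_l\to\infty$. The left side is nonnegative, so $\bar s=p$. Thus the time averages tend to $p$, and $Y(t)/t\to Bp$. Finally $\log s_i=Y_i-\max_jY_j+O(1)$ and $\max_j(Bp)_j=p^TBp$.
\end{proof}

The next lemma does not require $p$ to be interior, which matters in Section 6.

\begin{lem}\label{drift}
Under $(M_1)$ there are $T,v_*,c>0$ such that $\E V_T\le V_0-c$ whenever $V_0\ge v_*$, and $\E V_T\le V_0+C$ always. Hence $\{V\le v_*\}$ is reached in mean time at most $CV_0$. Under $(M_q)$ we also have, for $t,a>0$,
\begin{equation}\label{maxV}
P\Big(\sup_{u\le t}V_u>a\Big)\le C(1+V_0^q+t)\,a^{-q}.
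\end{equation}
\end{lem}
\begin{proof}
Let $M^*=\sup_{t\le T}|M(t)|$, $b=1+2\max|b_{ij}|$ and $c_0=\frac\lambda2\min_{i\in S}p_i^2$. Always $\sup_{t\le T}|V_t-V_0|\le C(T+M^*)$. We claim that there is $\eta>0$ such that
\[
T\ge1/\eta,\quad M^*\le\eta T,\quad V_0\ge bT\quad\Longrightarrow\quad V_T\le V_0-c_0T .
\]
Otherwise apply Lemma \ref{fluid} to counterexamples with $\eta\to0$. Along a subsequence, one $i\in S$ has $\max_jY^l_j-Y^l_i\ge bT_l$ at time $0$, and this gap stays above $T_l/2$ until time $T_l$. Thus $\bar s_i=0$, and the limit in Lemma \ref{fluid} is at most $-2c_0$, a contradiction.

Put $\zeta=-c_0T$ if $M^*\le\eta T$, and $\zeta=C(T+M^*)$ otherwise. Then $V_T\le V_0+\zeta$ whenever $V_0\ge v_*:=bT$. Truncating the jumps and using Doob's inequality shows that $\E M^*=o(T)$, so we can fix $T$ with $\E\zeta<0$. This proves the first assertions.

Under $(M_q)$, $v^{1-q}\E[(v+\zeta)^q-v^q]\to q\E\zeta<0$ as $v\to\infty$, so $\E V_T^q\le V_0^q+C$ from every state. The maximal inequality for supermartingales gives \eqref{maxV} along the multiples of $T$. A union bound using $\E(M^*)^q<\infty$ covers the intervals between them.
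\end{proof}

\begin{thm}\label{pos}
Let $A$ be conditionally negative definite. An invariant probability $\pi$ on $\Delta_n$ exists if and only if $(M_1)$ holds and $p\in\Delta_n$. In that case the dynamic is positive recurrent, and the law of $s(t)$ tends to $\pi$ in total variation from every initial state. Moreover,
\begin{equation}\label{conc}
\int s\,d\pi=p,\qquad\lambda\int|s-p|_2^2\,d\pi\le\kappa(p):=\frac12\sum_i\sigma_i^2p_i(1-p_i)+\int\sum_ip_i\log\frac{1+p^Th}{1+h_i}\,d\nu .
\end{equation}
\end{thm}
\begin{proof}
Suppose $\pi$ exists. By \eqref{logL} and stationarity, there is $a$ with $P(|L(m)|>am)\le1/4$ for all integers $m\ge1$. Ottaviani's inequality gives $P(\max_{j\le m}|L(j)|\le2am)\ge2/3$. Take a ball $F\subset\R^{n-1}$ with $\pi(F)>0$, and let $\tau=\min\{m\ge1:Y(m)\in F\}$. As the drift is bounded, it follows that $\E_y\tau\ge c|y|$ for large $|y|$. Kac's formula gives $\int_F\E_y\tau\,d\pi\le1$. Conditioning on $Y(1)$, we obtain $\E_y|Y(1)|<\infty$ for some $y$, which is $(M_1)$. Theorem \ref{avg} now gives $p=\int s\,d\pi\in\Delta_n$.

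Conversely, if $p\in\Delta_n$, then $V$ has compact sublevel sets. The chain $Y(mT)$ is Feller, and by Lemma \ref{irr}(i) it is Lebesgue-irreducible and aperiodic, so compact sets are petite. By Lemma \ref{drift} and Foster's criterion, it is positive Harris recurrent and converges in total variation to its unique invariant law $\pi$ \cite[Theorems 6.0.1, 11.3.4, 13.0.1]{MT93}. Uniqueness makes $\pi$ invariant at all times. The distance to $\pi$ is nonincreasing, so the convergence holds in continuous time. Recurrence follows from Lemma \ref{irr}(iii).

Let $f(y)=\log\sum_ie^{y_i}-p^Ty$. By It\^o's lemma, $f(Y)$ is a martingale plus a drift of rate $(s-p)^TBs+\kappa(s)$. Under $\pi$ the increment $f(Y(1))-f(Y(0))$ is an integrable difference of identically distributed variables, so it has mean zero. Since $Bp$ is a multiple of $\one$ and $\kappa$ is concave,
\[
\lambda\int|s-p|_2^2\,d\pi\le-\int(s-p)^TBs\,d\pi=\int\kappa\,d\pi\le\kappa(p).\qedhere
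\]
\end{proof}

Chebyshev's inequality turns \eqref{conc} into a concentration bound of the kind in \cite[Theorem 6.1]{V12}, now centered at the true mean and valid for noise of any size.

\section{Estimates for Approximately Reflected Processes}
This section is auxiliary. In the critical case the omitted strategies will behave like a reflected process with a boundary layer. Such processes converge to reflecting Brownian motion by the invariance principle of Williams \cite{W98}, but on the border between recurrence and transience we need a bound on the error. The treatment of the corner, by comparing exit laws across scales, follows an idea found in Kwon and Williams \cite{KW91} and Costantini and Kurtz \cite{CK24}.

Fix $d\ge1$, a set $J\subset\{1,\dots,d\}$, a positive definite covariance matrix $\Gamma$, and a $d\times d$ matrix $R$ with $u^TRu>0$ for $u\ne0$. Constants may depend on these data. Put
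\[
Q=\{x\in\R^d:x_j\ge0\text{ for }j\in J\},\qquad\|x\|=\sum_{j\in J}x_j,\qquad U_r(x)=\{y\in Q:|y-x|<r\}.
\]
We write $\tau_U$ for the exit time from $U$ of the process under discussion.

\begin{de}
An \textbf{$\eps$-approximation} is an adapted c\`adl\`ag process $X=X(0)+G+R\ell$ in $Q$ with the following properties. The process $G$ is a martingale from $0$ with $\langle G\rangle_t=t\Gamma$ and jumps of norm at most $\eps$. The process $\ell$ is continuous and nondecreasing from $0$, with $\ell_j\equiv0$ for $j\notin J$ and $\int1_{\{X_j>\eps\}}d\ell_j=0$ for $j\in J$.
\end{de}

A $0$-approximation is a driftless semimartingale reflecting Brownian motion (SRBM), which we denote by $Z$. All principal submatrices of $R$ are $P$-matrices, hence completely-$\mathcal S$, so two known results apply. First, $Z$ exists from every point, is unique in law, and is strong Markov \cite{TW93,DW95}. Second, every $\eps$-approximation satisfies the oscillation inequality \cite[Theorem 5.1]{W98}
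\begin{equation}\label{osc}
\sup_{u\le t}|X(u)-X(0)|\le C\Big(\sup_{u\le t}|G(u)|+\eps\Big).
\end{equation}

If $X$ is an $\eps$-approximation, then $r^{-1}X(r^2\cdot)$ is an $\eps/r$-approximation. The definition is preserved on restarting at a stopping time, so our estimates can be used conditionally. A process that satisfies it up to a stopping time can be continued as an SRBM on an enlarged probability space.

A locally bounded Borel function $u$ is \textbf{harmonic} in a relatively open set $D\subset Q$ if $u(x)=\E_xu(Z(\tau))$ for all $x\in D$ and all stopping times $\tau$ up to which $Z$ stays in a fixed compact subset of $D$. For bounded $D$ and $f$, the function $\E_xf(Z(\tau_D))$ is harmonic in $D$. In the interior of $Q$, harmonic functions are smooth solutions of $\sum\Gamma_{ij}\partial_{ij}u=0$.

\begin{lem}\label{mom}
Let $X$ be an $\eps$-approximation from $x$, with $\eps\le cr$, and let $\tau=\tau_{U_r(x)}$. Then $cr^2\le\E\tau\le Cr^2$, and
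\[
\E\int_0^\tau1_{\{X_j\le\rho\}}dt\le C\rho r\qquad(j\in J,\ \rho\ge\eps).
\]
\end{lem}
\begin{proof}
Scale to $r=1$. The lower bound follows from \eqref{osc} and Doob's inequality. For suitable $C$, the process $\xi=C+(R^{-1}(X-x))_1$ is positive and bounded up to $\tau$. It is a martingale plus $\ell_1$, so $\E\xi(t\wedge\tau)^2\ge c\,\E[t\wedge\tau]$, and $\E\tau\le C$. Also $\E\ell(\tau)=R^{-1}\E[X(\tau)-x]$ is bounded. Take a convex $C^2$ function $f$ on $\R_+$ with $f''=1$ on $[0,2\rho]$ and $0\le f'\le3\rho$. It\^o's lemma for $f(X_j)$ gives $\frac12\Gamma_{jj}\E\int_0^\tau1_{\{X_j\le\rho\}}dt\le C\rho(1+|\E\ell(\tau)|)$.
\end{proof}

\begin{lem}\label{har}
There is $\beta\in(0,1)$ such that the following hold.
\begin{enumerate}[(i)]
\item If $U_r(x)$ contains a cube of radius $\theta r$, then $Z$ started at $x$ hits it before leaving $U_{2r}(x)$ with probability at least $c(\theta)>0$.
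\item If $u\ge0$ is harmonic in $U_{6r}(x)$, then $\sup_{U_r(x)}u\le C\inf_{U_r(x)}u$.
\item If $u$ is harmonic in $U_r(x)$ and $|u|\le1$, then $|u(y)-u(x)|\le C(|y-x|/r)^\beta$ there.
\item Let $Q=\R^d_+$ and $\Omega=\{a<\|y\|<b\}$. If $y\in\overline\Omega$ is within $\eta$ of $Q\setminus\Omega$ and $t\le a$, then $P_y(|Z(\tau_\Omega)-y|\ge t)\le C(\eta/t)^\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $I=\{y\in U_r(x):y_j\ge\eta r\text{ for }j\in J\}$. By Lemma \ref{mom}, for a small fixed $\eta$ the mean time spent in $I$ before leaving $U_r(x)$ is at least $cr^2$. It is also at most $Cr^2$ times the probability of hitting $I$ by then, so that probability is at least $c$. Away from the faces $Z$ is a Brownian motion. From $I$ it therefore follows the segment to the center of the cube, within $\frac12\min(\eta,\theta)r$, with probability at least $c(\theta)$.

(ii) Take $r=1$, and put $a(y,t)=y+\frac t2\one$ and $u_0=u(a(x,1))$. By (i) and the classical Harnack inequality,
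\begin{equation}\label{weak}
f(y)\ge cf(a(y,t))\qquad\text{if $f\ge0$ is harmonic in }U_{3t}(y).
\end{equation}
For $y\in U_2(x)$ and $t\le1$, classical Harnack chains give $u(a(y,1))\ge cu_0$ and $u(a(y,t))\le Ct^{-C}u_0$. So $\inf_{U_1(x)}u\ge cu_0$. Let $m(t)=\sup_{U_t(x)}u$. For $1\le t<t'\le2$, apply \eqref{weak} to $m(t')-u$ with radius $(t'-t)/3$. This gives
\[
m(t)\le(1-c)m(t')+C(t'-t)^{-C}u_0 .
\]
Iterating along $t_i=2-\theta^i$, where $\theta<1$ and $(1-c)\theta^{-C}<1$, yields $m(1)\le Cu_0$.

(iii) By (ii), the oscillation of $u$ shrinks by a fixed factor from $U_{6t}(x)$ to $U_t(x)$.

(iv) Take $y^*$ with $\|y^*\|\in\{a,b\}$ and $|y-y^*|\le\eta$. For $\rho\le a$, the set $U_\rho(y^*)\setminus\Omega$ contains a cube of radius $c\rho$. This is clear if $\|y^*\|=b$, and follows from the convexity of $\{\|y\|\le a\}$ otherwise. By (i), from the closure of $U_\rho(y^*)$ the process leaves $\Omega$ before $U_{5\rho}(y^*)$ with probability at least $c$. Use this for $\rho=\eta,5\eta,25\eta,\dots$.
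\end{proof}

\begin{prop}\label{rate}
There are $C,\delta>0$ such that every $\eps$-approximation $X$ from $x$, with $\eps\le1/(2d)$, has the following properties.
\begin{enumerate}[(a)]
\item If $u$ is harmonic in $U_2(x)$, $|u|\le1$, and $\tau\le\tau_{U_1(x)}$ is a stopping time, then $|\E u(X(\tau))-u(x)|\le C\eps^\delta$.
\item Let $Q=\R^d_+$, $0<r\le\frac12$ and $x\in\Omega=\{r<\|y\|<1\}$. If $f$ has $C^\beta$ norm at most $1$ on $\{\|y\|\le2\}$, then
\[
|\E f(X(\tau_\Omega))-\E_xf(Z(\tau_\Omega))|\le Cr^{-C}\eps^\delta .
\]
\end{enumerate}
\end{prop}
\begin{proof}
The left sides are at most $2$. So we may assume that $\eps$ is below any prescribed constant and, in (b), below any prescribed power of $r$. We use induction on $|J|$, for all data at once. If $J=\emptyset$, then $u$ has bounded third derivatives on $U_{7/4}(x)$, and It\^o's lemma bounds the error in (a) by $C\,\E\sum_{t\le\tau}|\Delta G(t)|^3\le C\eps$.

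Now let $J\neq\emptyset$, and assume (a) for fewer faces. A \emph{step of radius $\rho$} runs from the current position $\xi$ until $X$ leaves $U_\rho(\xi)$. By Lemma \ref{mom}, if $\eps\le c\rho$, the mean number of successive steps begun before $X$ leaves a set of bounded diameter is at most $C\rho^{-2}$. If $\xi_j\ge3\rho$ for some $j\in J$, then face $j$ plays no role in $U_{2\rho}(\xi)$, for $X$ or for $Z$. The induction hypothesis then gives, for $u$ harmonic in $U_{2\rho}(\xi)$ with $|u|\le1$,
\begin{equation}\label{step}
\big|\text{conditional mean increment of $u(X)$ over the step}\big|\le C(\eps/\rho)^\delta,
\end{equation}
also when the step is cut short by a stopping time.

\smallskip
\emph{Part 1: proof of (b).} Let $\eta$ be a small power of $\eps$, with $\sqrt\eta\le r/4$. Let $u(y)=\E_yf(Z(\tau_{\Omega'}))$, where $\Omega'=\{r-\eta<\|y\|<1+\eta\}$. By Lemma \ref{har}(iv) with $t=\sqrt\eta$, we have $|u-f|\le C\eta^{\beta/2}$ on $\Omega'\setminus\Omega$. This set contains the exit positions from $\Omega$ of both $X$ and $Z$. Summing \eqref{step} over steps of radius $\eta/(4d)$ gives $|\E u(X(\tau_\Omega))-u(x)|\le C\eta^{-2}(\eps/\eta)^\delta$, while $\E_xu(Z(\tau_\Omega))=u(x)$. This proves (b).

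\smallskip
\emph{Part 2: the corner.} Let $Q=\R^d_+$ and $D_t=\{\|y\|<t\}$. We show that if $u$ is harmonic in $D_3$ and $|u|\le1$, then
\begin{equation}\label{corner}
|\E u(X(\tau))-u(x)|\le C\eps^\delta\qquad(x\in D_1,\ \tau\le\tau_{D_1}).
\end{equation}
Continuing $X$ as an SRBM after $\tau$, we may assume $\tau=\tau_{D_1}$. Let $r\le1/8$ be a small power of $\eps$, and let $\Omega$ be as in (b). Take a Lipschitz cutoff $\chi$ that is $0$ on $D_{1/4}$ and $1$ off $D_{1/2}$, and put
\[
g(y)=\E_y\chi(Z(\tau_\Omega)),\qquad g_1(y)=\E_y(\chi u)(Z(\tau_\Omega)).
\]
Both vanish when $\|y\|=r$, and $|g_1|\le g$.

Suppose that $ag\le g_1\le bg$ on $\{r\le\|y\|\le t\}$, where $4r\le t\le1$. At a given point with $\|y\|=t/2$, one of $g_1-ag$ and $bg-g_1$ is at least $\frac12(b-a)g$. Lemma \ref{har}(ii), applied to that function and to $g$, shows that it is at least $c(b-a)g$ on all of $\{\|y\|=t/2\}$. The strong Markov property extends this to $\{r\le\|y\|\le t/2\}$. Thus $b-a$ shrinks by a fixed factor when $t$ is halved. Hence there are $a_*\in[-1,1]$ and a constant $\gamma>0$ with
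\begin{equation}\label{ratio}
|g_1-a_*g|\le Cr^\gamma g\qquad\text{on }\{r\le\|y\|\le3r\}.
\end{equation}

First let $\|x\|\le r$. Consider the successive excursions of $X$ before $\tau$ that begin when $\|X\|\ge2r$ and end when $X$ leaves $\Omega$. Each begins in $\{2r\le\|y\|\le3r\}$ and has mean duration at least $cr^2$, so their mean number is at most $Cr^{-2}$. Let $\xi_i$ be their end points. The functions $\chi$ and $\chi u$ have bounded $C^\beta$ norms by Lemma \ref{har}(iii). So (b) and \eqref{ratio} give, conditionally on the past at the start of excursion $i$,
\[
\big|\E\,\chi(\xi_i)(u(\xi_i)-a_*)\big|\le Cr^\gamma\,\E\chi(\xi_i)+Cr^{-C}\eps^\delta .
\]
Now $\chi(\xi_i)$ is $1$ for the last excursion and $0$ for the others. Summing over $i$,
\[
|\E u(X(\tau))-a_*|\le Cr^\gamma+Cr^{-C}\eps^\delta .
\]
This applies to $Z$ as well, so $u(x)$ is equally close to $a_*$. This proves \eqref{corner} for $\|x\|\le r$. For other $x$, first run $X$ until it leaves $\Omega$, and use (b) with $f=u$.

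\smallskip
\emph{Part 3: proof of (a).} Use the coordinates $y=x_J$ and $v=x_{J^c}-R_{J^cJ}R_{JJ}^{-1}x_J$, where $v$ is absent if $J^c=\emptyset$. Then $v(X)$ is a martingale, and $X_J$ is an $\eps$-approximation in $\R_+^J$ for the data $R_{JJ},\Gamma_{JJ}$. Translations in $v$ preserve harmonicity, so Lemma \ref{har}(iii) can be applied repeatedly to difference quotients in $v$, as in \cite[\S5.3]{CC95}. It follows that $\nabla_vu$ exists and has bounded $C^\beta$ norm on $U_{3/2}(x)$.

Cut $[0,\tau]$ into steps of a small radius $\rho$. Those with $\max_{j\in J}\xi_j\ge3\rho$ are covered by \eqref{step}. Call the others \emph{inner}. During an inner step $X_j\le4\rho$ for all $j\in J$, so by Lemma \ref{mom} the mean number of inner steps is at most $C/\rho$. Consider one that starts at $(y_0,v_0)$. Put $D=\{y\in\R^J_+:\|y\|<12d\rho\}$ and $b=\nabla_vu(0,v_0)$. For $y\in\overline D$ and $|v-v_0|\le1/4$,
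\begin{equation}\label{taylor}
u(y,v)=u(y,v_0)+b^T(v-v_0)+O(\rho^{1+\beta}+|v-v_0|^{1+\beta}).
\end{equation}
Let $\phi(y)=\E_yu(Z_J(\tau_D),v_0)$, which is harmonic in $D$ for $Z_J$. Run $Z$ from $(y,v_0)$ until $Z_J$ leaves $D$ or $|v-v_0|=1/4$. The mean duration is $O(\rho^2)$. Hence $v-v_0$ ends with mean zero and second moment $O(\rho^2)$, and the second alternative has probability $O(\rho^2)$. Taking expectations in \eqref{taylor} gives $u(y,v_0)=\phi(y)+O(\rho^{1+\beta})$ on $D$. Therefore, throughout the step,
\[
u(X)=\phi(X_J)+b^T(v(X)-v_0)+O(\rho^{1+\beta}).
\]
By \eqref{corner} for $X_J$, scaled by $4d\rho$, the mean increment of $u(X)$ over the step is $O(\rho^{1+\beta}+(\eps/\rho)^\delta)$. The total error is thus at most $C\rho^\beta+C\rho^{-2}(\eps/\rho)^\delta$. Take $\rho$ to be a small power of $\eps$.
\end{proof}

Now let $Q=\R^d_+$. We call $Z$ \textbf{recurrent} if $\inf_t\|Z(t)\|=0$, and \textbf{transient} if $\inf_t\|Z(t)\|>0$ and $\|Z(t)\|\to\infty$, almost surely from every $x\ne0$. Let $t_0=0$, and let $t_{m+1}$ be the first time after $t_m$ at which $\|Z\|$ has doubled or halved.

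\begin{lem}\label{expo}
There are a number $\mu$ and a function $H(x)=\log_2\|x\|+\psi(x/\|x\|)$, with $\psi\in C^\beta$, such that $H(Z(t_m))-m\mu$ is a martingale. The SRBM is recurrent if $\mu\le0$ and transient if $\mu>0$.
\end{lem}
\begin{proof}
By scaling, $Z(t_m)/\|Z(t_m)\|$ is a Markov chain on $\{\|x\|=1\}$. By Lemma \ref{har}(ii) its kernel $\Pi$ satisfies Doeblin's condition $\Pi(x,\cdot)\ge c\,\Pi(x_0,\cdot)$. Let $f(x)=\E_x\log_2\|Z(t_1)\|$, and let $\mu$ be the mean of $f$ under the invariant law. Then $\psi=\sum_{m\ge0}(\Pi^mf-\mu)$ is bounded and $f+\Pi\psi=\psi+\mu$, which is the martingale property. On $\{\|x\|=1\}$, $\psi+\mu$ agrees with the bounded harmonic function $\E_xH(Z(\tau_{\{1/2<\|y\|<2\}}))$, so $\psi\in C^\beta$.

The martingale has bounded increments, so $H(Z(t_m))/m\to\mu$. This settles $\mu\ne0$. If $\mu=0$, the martingale is unbounded, because $Z$ leaves every set $\{a<\|y\|<b\}$. A martingale with bounded increments that does not converge has lower limit $-\infty$.
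\end{proof}

\section{Conditions for Recurrence and Transience}
Call the game \textbf{critical} if the set $K$ of strategies outside $S$ is nonempty and every pure strategy is a best reply to $p$ in $B$. Since the last row of $B$ is zero, we then have $Bp=0$. Put $k=|K|$.

For each $j\in K$ there is a unique vector $w^j\in\R^n$ with
\[
\one^Tw^j=0,\qquad w^j_l=-\delta_{jl}\quad(l\in K),\qquad(w^j)^TBe_i=0\quad(i\in S).
\]
Indeed, write $w^j=p-e_j+u$, with $u$ in the space $F$ of vectors supported on $S$ with sum zero. Since $Bp=0$, the last condition says that $(w^j)^TB$ vanishes on $F$. This determines $u$, because the form $B$ is nondegenerate on $F$. For $j,l\in K$ define
\begin{equation}\label{data}
R_{jl}=(w^j)^TBe_l,\qquad\Gamma_{jl}=\sum_i\sigma_i^2w^j_iw^l_i+\int(z^Tw^j)(z^Tw^l)\,d\nu .
\end{equation}
If $w=\sum_ju_jw^j$ with $u\ne0$, then $u^TRu=-w^TBw>0$. The matrix $\Gamma$ is finite under $(M_2)$, and it is positive definite because at most one $\sigma_i$ vanishes. So Section 5 applies to these data on $\R^k_+$.

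\begin{thm}\label{main}
Let $A$ be conditionally negative definite, let $(M_q)$ hold for some $q>2$, and let $p$ be the Nash equilibrium of $B$. Exactly one of the following cases occurs.
\begin{enumerate}[(i)]
\item The equilibrium $p$ is interior. Then the dynamic is positive recurrent.
\item Some pure strategy is not a best reply to $p$. Then the dynamic is transient.
\item The game is critical. Then the dynamic is null recurrent if the driftless SRBM on $\R^k_+$ with data \eqref{data} is recurrent, and it is transient otherwise.
\end{enumerate}
\end{thm}
\begin{proof}
Theorems \ref{pos} and \ref{avg} give (i) and (ii), and exclude positive recurrence in (iii). Assume that the game is critical.

\smallskip
\emph{Part 1: reduction to $k$ coordinates.} For $j\in K$ put $x_j=\max_iY_i-Y_j\ge0$ and $G_j=(w^j)^TM$. Then $s_j\le e^{-x_j}$. Since $\one^Tw^j=0$, we have $|(w^j)^TY-x_j|\le CV$. Multiplying \eqref{logM} by $(w^j)^T$ removes the frequencies in $S$ from the drift, and therefore
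\begin{equation}\label{red}
\Big|x(t)-x(0)-G(t)-R\int_0^ts_K\,du\Big|\le C(V_0+V_t).
\end{equation}
A set of states is bounded if and only if $V$ and $\|x\|$ are bounded on it. Fix $\eta>0$ with $q(1-3\eta)>2+\eta$, and call a state \emph{good} if $V\le\|x\|^{1-2\eta}$. Take $H,\psi,\mu$ from Lemma \ref{expo}, and fix an integer $m_0\ge2\sup|\psi|+2$.

\smallskip
\emph{Part 2: one stage.} Start from a good state with $r=\|x(0)\|$ large, and put $a=r^{1-\eta}$ and $t_*=r^{2+\eta}$. The compensated sum of the jumps of $G$ larger than $a$ has covariance $O(a^{2-q})$ per unit time. Let $\hat G$ be obtained from $G$ by replacing this sum with an auxiliary independent Brownian motion of the same covariance. Then $\langle\hat G\rangle_t=t\Gamma$. Define
\[
\ell_j(t)=\int_0^ts_j1_{\{x_j\le a\}}du,\qquad X=x(0)+C_1a\one+\hat G+R\ell .
\]
Let $\varsigma$ be the smaller of $t_*$ and the first time that $V>a$ or $|\hat G-G|>a$. Up to $t_*$, $\ell$ differs from $\int s_K$ by at most $t_*e^{-a}\le1$. So \eqref{red} gives $|X-C_1a\one-x|\le C_2a$ before $\varsigma$, with $C_2$ independent of $C_1$. Take $C_1=C_2+1$. Since the jumps of $X$ are at most $a$, it stays in $\R^k_+$ on $[0,\varsigma]$, and it is a $Ca$-approximation there. Continue it as an SRBM after $\varsigma$.

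Let $\tau$ be the first time that $\|X\|/\|X(0)\|$ leaves $(2^{-m_0},2^{m_0})$. The stage ends at $\tau\wedge\varsigma$. It \emph{succeeds} if $\tau<\varsigma$ and $Y(\tau)$ is good. For large $r$, failure requires one of the following events.
\begin{itemize}
\item $\tau\ge t_*$ or $\tau\le a$. By Lemma \ref{mom}, \eqref{osc} and Doob's inequality, the probability is at most $Cr^2/t_*+Ca/r^2$.
\item $\sup_{t\le t_*}|\hat G-G|>a$. By Doob's inequality, the probability is at most $Ct_*a^{-q}$.
\item $\sup_{t\le t_*}V_t>a$. By \eqref{maxV}, the probability is at most $C(r^{q(1-2\eta)}+t_*)a^{-q}$.
\item $\sup_{a\le t\le t_*}V_t>r^{1-3\eta}$. By Lemma \ref{drift}, $\{V\le v_*\}$ is reached by time $a$ except with probability $Cr^{-\eta}$. From there \eqref{maxV} gives the bound $Ct_*r^{-q(1-3\eta)}$.
\end{itemize}
By the choice of $\eta$, all these bounds are $O(r^{-\delta})$.

Put $H_0=H(x(0))$ and, on success, $H_1=H(x(\tau))$. Note that $r$ is comparable to $2^{H_0}$. On success, H\"older continuity and scaling give $H_1-H_0=H(X(\tau))-H(X(0))+O(r^{-\delta})$. For the SRBM started at $X(0)$, the exit time $\tau$ is one of the times $t_m$, and its index has finite mean $\bar m\ge1$ by Lemma \ref{mom}. So the mean increment of $H(Z)$ is $\mu\bar m$. Apply Proposition \ref{rate}(b) after scaling, with $\eps=O(r^{-\eta})$ and with $H$ cut off near the origin. As $H(X(\tau))-H(X(0))$ is bounded, we obtain
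\begin{equation}\label{stage}
\begin{gathered}
P(\text{failure})\le C2^{-\delta H_0},\qquad\E[H_1-H_0;\text{success}]=\mu\bar m+O(2^{-\delta H_0}),\\
1\le|H_1-H_0|\le C\quad\text{on success}.
\end{gathered}
\end{equation}

\smallskip
\emph{Part 3: iteration.} We finish with test functions in the manner of Lamperti \cite{L60}. Fix a large $H_*$, and start from a good state with $H_0>H_*$. Run successive stages, with values $H_1,H_2,\dots$, and stop when a stage fails or $H_m\le H_*$. We may assume that all these values exceed $2$.

Let $\mu\le0$. By \eqref{stage} and Taylor's formula, $\log H_m$, given the value $0$ on failure, has drift at most $C2^{-\delta H_m}-cH_m^{-2}<0$ until the sequence stops. It is a nonnegative supermartingale, so it converges. As $|H_{m+1}-H_m|\ge1$, the sequence stops almost surely. Likewise $\frac12-1/H_m$, given the value $1$ on failure, has drift at most $C2^{-\delta H_m}-cH_m^{-3}<0$. So the sequence ends in failure with probability at most $\frac12$. Otherwise it ends at a good state with $H\le H_*$, which lies in a fixed compact set. From an arbitrary state the process reaches $\{V\le v_*\}$, and it is then either in a fixed compact set or at a good state with $H>H_*$. Lemma \ref{irr}(iii) gives recurrence.

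Let $\mu>0$. Then $1/H_m$, given the value $1$ on failure, has drift at most $-\mu H_m^{-2}+CH_m^{-3}+C2^{-\delta H_m}<0$. If $H_0\ge2H_*$, this supermartingale stays below $1/H_*$ with probability at least $\frac12$. On that event the sequence never stops, and convergence forces $H_m\to\infty$. During the stage that starts from $H_m$ we have $\|x\|\ge c2^{H_m}$. Since $Y$ is locally bounded, the stages exhaust $[0,\infty)$, and $|Y(t)|\to\infty$. The good states with $H\ge2H_*$ contain a nonempty open set, so Lemma \ref{irr}(iv) gives transience. Lemma \ref{expo} completes the proof.
\end{proof}

\begin{cor}\label{low}
In case (iii) of Theorem \ref{main}, the dynamic is null recurrent if $k=1$. If $K=\{1,2\}$, it is null recurrent when
\[
\frac{R_{21}}{R_{11}}\,\Gamma_{11}+\frac{R_{12}}{R_{22}}\,\Gamma_{22}\le2\Gamma_{12},
\]
and transient otherwise.
\end{cor}
\begin{proof}
For $k=1$ the SRBM is reflecting Brownian motion on a half-line. For $k=2$ the inequality is unchanged by scaling the coordinates or the columns of $R$, so assume that $\Gamma$ and $R$ have unit diagonals. The map $\Gamma^{-1/2}$ turns $Z$ into a standard Brownian motion reflected in a wedge of some angle $\omega$. The angles of reflection, measured from the inward normals toward the corner, satisfy
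\[
\tan\theta_1=\frac{\Gamma_{12}-R_{21}}{\sqrt{1-\Gamma_{12}^2}},\qquad\tan\theta_2=\frac{\Gamma_{12}-R_{12}}{\sqrt{1-\Gamma_{12}^2}} .
\]
So the inequality says that $\alpha=(\theta_1+\theta_2)/\omega\ge0$. In polar coordinates $(\rho,\vartheta)$ take the function of Varadhan and Williams \cite{VW85}: $\Phi=\rho^\alpha\cos(\alpha\vartheta-\theta_1)$ if $\alpha\ne0$, and $\Phi=\log\rho+\vartheta\tan\theta_1$ if $\alpha=0$. It is harmonic with zero derivative in the directions of reflection, so $\Phi(Z)$ is a local martingale until $Z$ reaches the corner. If $\alpha\ge0$, then $\Phi\to\infty$ at infinity, which excludes transience. If $\alpha<0$, then $\Phi$ is positive and blows up at the corner, which excludes recurrence.
\end{proof}

Thus the modified game alone does not decide recurrence. For example, let $n=3$ and $B=\mathrm{diag}(-1,-1,0)$. Then $p=e_3$ and $R=I$, and under the hypotheses of Theorem \ref{main} the dynamic is recurrent exactly when
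\[
\sigma_3^2+\int\log\frac{1+h_1}{1+h_3}\,\log\frac{1+h_2}{1+h_3}\,d\nu\ge0 .
\]
This always holds without jumps. It can fail when the same events favor strategy $1$ and harm strategy $2$, relative to strategy $3$. Correlation plays a similar role for the queueing processes of Peign\'e and Woess \cite{PW21}.

Both behaviors also occur for every $k\ge3$. Let $n=k+1$, $\sigma_1=\dots=\sigma_k=1$ and $\sigma_n=0$, with no jumps. Let $B$ have upper left block $-\Lambda^{-1}$, with $\Lambda$ symmetric and positive definite, and zeros elsewhere. Then $R=\Lambda^{-1}$ and $\Gamma=I$. If $\Lambda=I$, then $|Z|_2$ is a Bessel process of dimension $k$, which is transient. If $\Lambda=I+3\one\one^T$, then
\[
\mathrm{tr}(\Lambda)\,x^T\Lambda x\le16k\|x\|^2\le2|\Lambda x|_2^2\qquad(x\in\R^k_+).
\]
Hence $\log(Z^T\Lambda Z)$, whose boundary terms vanish, is a local supermartingale until $Z$ reaches $0$. So $Z$ is recurrent.

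Finally, we show that the exponent $2$ in Theorem \ref{main} cannot be lowered. In the example below the jumps do not enter \eqref{data} at all. They act by briefly handing the population to the omitted strategy, which then ends up rarer than before.

\begin{prop}\label{sharp}
For each $\alpha\in(1,2)$ there is a critical game with $k=1$, satisfying $(M_q)$ for all $q<\alpha$, for which the data \eqref{data} are finite and the dynamic is transient.
\end{prop}
\begin{proof}
Let $n=3$ and $\sigma_i=1$. Let $\nu(dx)=\alpha x^{-1-\alpha}dx$ on $[1,\infty)$, and $h=(e^{-x}-1,e^{-2x}-1,0)$. Choose $A$ so that
\[
B=\begin{pmatrix}1&-1&4\\2&-2&7\\0&0&0\end{pmatrix}.
\]
For $u=(1,-1,0)^T$ and $w=(2,-1,-1)^T$ we have $u^TBu=-2$, $u^TBw=0$ and $w^TB=(0,0,1)$. So $B$ is conditionally negative definite and critical, with $p=(\frac12,\frac12,0)^T$ and $w^3=w$. Since $z^Tw=0$, we have $R=1$ and $\Gamma=6$. Moreover
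\[
X:=2Y_1-Y_2=X(0)+G+\ell,\qquad\ell(t)=\int_0^ts_3\,du,
\]
where $G$ is a Brownian motion. Fix $a\in(1/2,1/\alpha)$. Almost surely $\sup_{t\le3T}|W(t)|=o(T^a)$.

By Theorem \ref{avg}, for large $T$ the times $t\in[T,2T]$ with $s_1(t-)\ge1/4$ have measure at least $T/4$. The probability that this holds but no jump with $x>T^a$ falls at such a time is at most $\exp(-T^{1-a\alpha}/4)$. By the Borel--Cantelli lemma, such a jump occurs for every large dyadic $T$, say at time $t$. Just before it $Y_2\le Y_1+\log4$, and so $\max(Y_1,Y_2)\le X+2\log4$.

If $X(t)\ge T^a/3$, then $\ell(t)\ge T^a/4$. Otherwise $\max(Y_1,Y_2)\le-T^a/2$ just after the jump. All jumps of $Y_1$ and $Y_2$ are negative, and their drifts between jumps are bounded. So both stay negative, and $s_3\ge1/3$, for a time $cT^a$. In either case $\ell(3T)\ge cT^a$. Thus $\ell(t)\ge ct^a$ for large $t$, and $X(t)\to\infty$.
\end{proof}

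\end{document}
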